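# How Faithful Is Squared Regret? Sharp Exponents for the Bellman-Optimal Bandit Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Namkoong, and Zeevi make the Bayesian bandit problem stationary by minimizing cumulative squared regret, and use the resulting Bellman-optimal policy as a benchmark for Thompson Sampling. That policy has $O(\sqrt T)$ regret. We determine how far this guarantee can be improved on priors that are easy to learn. If the best achievable regret grows with exponent at most $\alpha<1/2$, then the worst-case exponent of the Bellman-optimal policy is exactly $(1+2\alpha)/4$ for independent arms and $1/(3-2\alpha)$ for correlated arms. In particular, under one fixed prior on two independent Gaussian arms, Thompson Sampling has polylogarithmic regret while the benchmark has regret $T^{1/4-o(1)}$ at infinitely many horizons. The cause is that squared regret can assign a negative value to information. For the same reason, one policy-improvement step can raise the regret of Thompson Sampling from a constant to order $T^{1/4}$.

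**Key words:** Multi-armed Bandit, Squared Regret, Bellman Equation, Thompson Sampling, Policy Improvement, Lower Bounds

## 1. Introduction

**Background and motivation.** Dynamic programming is most convenient when the objective is stationary, but cumulative regret depends on a horizon. The classical remedy is discounting (Gittins 1979), which can lead to incomplete learning. Qu, Namkoong, and Zeevi (2025), henceforth QNZ, propose another. With $r_t$ the posterior expected regret in round $t$, they minimize the *squared regret* $\mathcal R^2=\mathbb E\sum_{t\ge0}r_t^2$. They call this objective faithful because it controls the regret at every horizon:

$$\mathcal R_T\le\sqrt{\mathcal R^2\cdot T}.\tag{1}$$

In their experiments, the minimizer $Q^{\rm R2}$ outperforms Thompson Sampling (Thompson 1933) and ties with Information-Directed Sampling (IDS; Russo and Van Roy 2014). One policy-improvement step from Thompson Sampling does almost as well.

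QNZ point out that minimizing the bound (1) need not minimize regret. The distinction matters because, for a fixed prior, the optimal regret is often far below $\sqrt T$. For smooth priors it is of order $\log^2T$ (Lai 1987). Does $Q^{\rm R2}$ inherit such fast rates? To our knowledge, the only general guarantee available for it is (1), and no polynomial separation from the Bayes-optimal regret was known.

The closest comparisons with the Bayes optimum concern a different loss. Guha and Munagala (2014), for two arms, and Sellke and Valiant (2026), for any number of independent arms, show that Thompson Sampling makes at most twice the optimal expected number of mistakes. Mistakes and regret are both linear in the belief, so extra information never raises their optimal values (Blackwell 1953). Squared regret is not linear in the belief. It is known in economics that such objectives can produce aversion to information (Caplin and Leahy 2001, Eliaz and Spiegler 2006). We show that this happens for $Q^{\rm R2}$ and compute what it costs.

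**Main contributions and overview of key ideas.** Suppose that the Bayes-optimal regret grows with exponent at most $\alpha\in[0,1/2)$. The worst-case regret exponent of $Q^{\rm R2}$ is as follows.

| | Bound (1) | Exact value | Case $\alpha=0$ |
|---|---|---|---|
| Independent arms | $1/2$ | $(1+2\alpha)/4$ | $1/4$ |
| Correlated arms | $1/2$ | $1/(3-2\alpha)$ | $1/3$ |

- The lower bounds (Theorem 1) use two unit-variance Gaussian arms and a prior that does not depend on the horizon. On these priors, Thompson Sampling itself attains exponent $\alpha$.
- The upper bounds (Theorem 2) hold for any fixed number of arms. Thus $Q^{\rm R2}$ does adapt to easy priors, but only partially.
- In a closed-form example (Proposition 1), Thompson Sampling and IDS have regret at most 2. Every policy obtained from Thompson Sampling by one or more improvement steps has regret at least $T^{1/4}/16$, as does $Q^{\rm R2}$.

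The mechanism is as follows. Suppose that a hard decision arises only on an event of small probability $p$. While the event is hidden, it enters $r_t^2$ with weight $p^2$. Once it is revealed, it enters $\mathbb Er_t^2$ with weight $p$. The policy $Q^{\rm R2}$ therefore prefers to do the slow learning first and to find out afterwards whether it was needed. Meanwhile it avoids the arm that would reveal the event, even when a few pulls of that arm would remove most of its regret.

Section 2 fixes notation. Section 3 gives the examples, and Section 4 shows that their exponents cannot be increased. Section 5 contains all proofs.

## 2. Preliminaries

### 2.1. Bayesian bandits

There are $K\ge2$ arms, with mean vector $\theta\in[-1,1]^K$ drawn from a prior $\pi_0$. Given $\theta$, each arm has its own independent table of iid rewards, which is read in order. The reward law of arm $i$ is determined by $i$ and $\theta_i$. Except in Proposition 1, the noise is 1-sub-Gaussian. The arms are *independent* if $\pi_0$ is a product measure, in which case every posterior $\pi_t$ is one too.

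A policy $Q$ maps the history $\mathcal F_t$ to a distribution $q_t$ for the next arm $A_t$. For a belief $\pi$, put

$$\Delta_i(\pi)=\mathbb E_\pi\big[\max_j\theta_j-\theta_i\big],\qquad g(\pi)=\min_i\Delta_i(\pi),\qquad r(q;\pi)=\sum_iq_i\Delta_i(\pi).$$

A subscript $t$ denotes evaluation at $(q_t,\pi_t)$. Then

$$\mathcal R_T(Q;\pi_0)=\mathbb E\sum_{t<T}r_t,\qquad \mathcal R^2(Q;\pi_0)=\mathbb E\sum_{t\ge0}r_t^2,\qquad \mathcal R_T^*(\pi_0)=\inf_Q\mathcal R_T(Q;\pi_0).$$

Thompson Sampling, $Q^{\rm TS}$, pulls each arm with its posterior probability of being best. We write $\mathcal P_if(\pi)$ for the expected value of $f$ at the belief that follows one pull of arm $i$.

### 2.2. Two value functions

Let $V(\pi)=\inf_Q\mathcal R^2(Q;\pi)$, and let $Q^{\rm R2}$ be any policy attaining $V(\pi_0)$. We use standard dynamic programming for nonnegative costs (Bertsekas and Shreve 1978). In particular, after a stopping time $\tau$, the continuation of $Q^{\rm R2}$ has squared regret $V(\pi_\tau)$ almost surely.

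If posterior predictive rewards are always $\sigma$-sub-Gaussian, then $\mathcal R^2(Q^{\rm TS};\pi)\le2K\sigma^2\,\mathrm{Ent}(\pi)$, where $\mathrm{Ent}(\pi)$ is the entropy of the best arm (Russo and Van Roy 2016; QNZ, proof of Proposition 1). Here $\sigma^2=2$, so

$$V(\pi)\le4K\,\mathrm{Ent}(\pi)\le\bar V:=4K\log K.\tag{2}$$

For an integer $H\ge1$, let $D_H(\pi)=\inf_Q\mathbb E\sum_t(1-1/H)^tr_t$ be the optimal discounted regret. It satisfies

$$D_H=\min_i\big[\Delta_i+(1-1/H)\mathcal P_iD_H\big],\qquad \mathcal P_iD_H\le D_H,\qquad D_H\le2\mathcal R_H^*.\tag{3}$$

The second relation holds because an observation can be ignored. The third follows by restarting an optimal $H$-round policy every $H$ rounds. Under every policy, $D_H(\pi_t)$ and $g_t$ are supermartingales.

## 3. Information Aversion

### 3.1. A closed-form example

Unlike $D_H$, the function $V$ can increase in expectation after an observation. Fix a large integer $T$ and put $\delta=T^{-1/2}$. Consider two independent arms.

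- Arm 1 has a hidden uniform sign $\xi$. It pays $\xi/\delta$ with probability $\delta^2$, and $0$ otherwise.
- Arm 2 pays $\theta_2$ without noise, where $\theta_2=-2\delta,\,0,\,2\delta$ with probabilities $1-p-u,\,p,\,u$. Here $p=\delta$ and $u=\sqrt\delta/20$.

The sign $\xi$ is slow to learn, and it matters only when $\theta_2=0$.

As in QNZ, improving a policy with squared-regret value function $f$ means choosing $q$ to minimize $r^2(q;\pi)+\sum_iq_i\mathcal P_if(\pi)$. Also as in QNZ, IDS minimizes $r^2(q;\pi)/\sum_iq_i\mathcal I_i$, where $\mathcal I_i=\mathrm{Var}_\pi\,\mathbb E_\pi[\theta_i\mid\text{best arm}]$. It pulls the best arm once that arm is known.

**Proposition 1 (Policy improvement can hurt).** *For all sufficiently large $T$, Thompson Sampling and IDS have regret at most 2 in this bandit at every horizon. If $Q$ is $Q^{\rm R2}$, or is obtained from $Q^{\rm TS}$ by any positive number of improvement steps, then $\mathcal R_T(Q;\pi_0)\ge T^{1/4}/16$.*

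These policies all refuse to pull arm 2 until they have learned $\xi$. The rewards have variance at most 1. Dividing them by $\sqrt T$ puts them in $[-1,1]$ and preserves the ratios between regrets.

### 3.2. Gaussian bandits

The example above depends on $T$ and uses unusual noise. Neither feature is needed for the failure of $Q^{\rm R2}$.

**Theorem 1 (Polynomial regret).** *Let $\alpha\in[0,1/2)$, and consider two arms with $N(\theta_i,1)$ rewards. There are a product prior $\pi^{\rm ind}$ and a prior $\pi^{\rm cor}$ on $[-1,1]^2$ such that Thompson Sampling has regret $O(T^\alpha\log^5T)$ under both, while*

$$\limsup_{T\to\infty}\frac{\log\mathcal R_T(Q^{\rm R2};\pi^{\rm ind})}{\log T}=\frac{1+2\alpha}{4},\qquad \limsup_{T\to\infty}\frac{\log\mathcal R_T(Q^{\rm R2};\pi^{\rm cor})}{\log T}=\frac1{3-2\alpha}.$$

Each prior contains infinitely many copies of one construction, at widely separated scales. With probability $p=\delta^{1-2\alpha}$, the arms are within about $\delta$ of each other. Revealing this event costs squared regret of order $p$. Alternatively, the learner can settle the comparison in advance by pulling arm 1 for about $\epsilon^{-2}$ rounds. This is cheaper whenever the regret per round is well below $\sqrt p\,\epsilon$, so it can accumulate regret close to $\sqrt p/\epsilon$.

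With independent arms, arm 1 carries information only about its own mean, and $\epsilon=\delta$. With correlated arms, a much weaker signal in arm 1 can predict the comparison, and $\epsilon\approx\sqrt p\,\delta$. These choices give the two exponents.

**Remark 1 (Scope).** The priors are atomic, and the lower bounds hold along a sequence of horizons. We make no claim that $Q^{\rm R2}$ has polynomial regret under the Beta or Gaussian priors in the experiments of QNZ.

## 4. The Limits of Information Aversion

**Theorem 2 (Matching upper bounds).** *Let $\alpha\in[0,1/2)$, and suppose that $\mathcal R_T^*(\pi_0)\le BT^\alpha$ for all $T\ge1$. There is a constant $C=C(K,\alpha,B)$ such that, for all $T\ge2$:*

*(a) $\mathcal R_T(Q^{\rm R2};\pi_0)\le C\,T^{1/(3-2\alpha)}$;*

*(b) if the arms are independent, $\mathcal R_T(Q^{\rm R2};\pi_0)\le C\,T^{(1+2\alpha)/4}\sqrt{\log T}$.*

### 4.1. Arbitrary priors

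We first bound $V$ by functions that information cannot increase. Define

$$\Psi_H=\sum_{j\ge0}(4^jH)^{-1/2}D_{4^jH}.$$

This is a supermartingale along every policy. Under the hypothesis of Theorem 2, $\Psi_H(\pi_0)\le CH^{\alpha-1/2}$.

**Lemma 1 (Value bound).** *For all $\pi$ and $H$, we have $V(\pi)\le C_K\big(\Psi_H(\pi)+\sqrt H\,g(\pi)\big)$.*

Since $Q^{\rm R2}$ must drive $g$ down, Lemma 1 forces its remaining squared regret down as well. This gives part (a).

### 4.2. Independent arms

Part (b) needs a sharper description of $V$. Once a good arm is known accurately, each other arm faces nearly a one-armed problem. Fix a product belief, a reference arm $k$, a real number $x$, and $h=H^{-1/2}$. Put $\kappa=\pi(|\theta_k-x|>h)$. For $i\ne k$, define

$$a_i=\mathbb E_\pi(\theta_i-x-2h)_+,\qquad b_i=\mathbb E_\pi(x-h-\theta_i)_+,$$

$$Z_i=\{|\theta_k-x|\le h,\ \theta_j\le x+2h\text{ for all }j\ne i,k\},\qquad z_i=\pi(Z_i).$$

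In the one-armed problem, skipping arm $i$ costs $a_i$ and pulling it costs $b_i$. Following the one-armed solution of QNZ (Proposition 4), the least squared cost per pull is

$$\beta_i=\inf_{0<q\le1}\frac{((1-q)a_i+qb_i)^2}{q}.$$

Let

$$U_i=\sum_{m\ge0}\mathcal P_i^m\beta_i,\qquad U=\sum_{i\ne k}z_i^2U_i.$$

Along a policy, with $k,x,h$ held fixed, define the *slack* $e_t$ and a one-armed cost $y_t$ by

$$e_t=r_t^2-\sum_{i\ne k}q_{i,t}z_{i,t}^2\beta_{i,t},\qquad y_t=\sum_{i\ne k}z_{i,t}\min(a_{i,t},\,q_{i,t}b_{i,t}).$$

**Lemma 2 (Slack controls regret).** *Let $Q$ have finite squared regret from a product belief $\pi$. Then $e_t\ge0$ and $r_t^2\le e_t+4r_ty_t$. Moreover, for all $n\ge1$,*

$$\mathbb E\sum_{t\ge0}e_t\le\mathcal R^2(Q;\pi)-U(\pi),\qquad \mathbb E\sum_{t<n}y_t\le2KD_n(\pi).$$

*In particular, $U\le V$.*

**Lemma 3 (Decoupling).** *For every product belief,*

$$V-U\le C_K\big(\Psi_H+\kappa/h+\min(1,H\Delta_k^2)\big).$$

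The term $U$ may be large, but Lemma 2 shows that every policy pays it. What remains is quadratic in $\sqrt H\Delta_k$, whereas the bound in Lemma 1 is linear. The square appears because the one-armed problems interfere only when two independent arms both become contenders.

## 5. Proofs

### Proof of Proposition 1

Until the best arm is known, there are four possible beliefs. They are the prior $s_0$; the beliefs $s_\pm$, where only $\xi$ is known; and $s_*$, where $\theta_2=0$ is known and $\xi$ is not.

At $s_*$, both arms have regret $\delta/2$, and a pull of arm 1 reveals $\xi$ with probability $\delta^2$. Every policy therefore has squared regret at least $1/4$ from $s_*$. Thompson Sampling has squared regret $1/2$ and total regret $1/\delta$ from there.

*Thompson Sampling.* All gaps are at most $3\delta$. If arm 2 is best with probability $w$, then $r\le6\delta w$. Each of $s_0,s_\pm$ lasts at most $1/w$ rounds on average, so it contributes regret at most $6\delta$. Also $V^{\rm TS}(s_\pm)\le36\delta^2$, where $V^{\rm TS}=\mathcal R^2(Q^{\rm TS};\cdot)$. The total regret is at most $12\delta+p/\delta\le2$.

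From now on, $w=u+p/2\le\sqrt\delta/10$ denotes the value at $s_0$. At that belief, $2u\delta\le\Delta_1\le2w\delta$ and $0<\Delta_2-\Delta_1\le2\delta$.

*IDS.* At $s_0$, the covariances of $\theta_1$ and $\theta_2$ with the indicator that arm 2 is best are $-p\delta/2$ and at least $2u\delta$, respectively. Hence $\mathcal I_1\le25\delta\,\mathcal I_2$. Differentiating the information ratio gives

$$q_2=\frac{\Delta_1}{\Delta_2-\Delta_1}-\frac{2\mathcal I_1}{\mathcal I_2-\mathcal I_1}\ge\frac u2$$

for small $\delta$, and $r\le2\Delta_1$. So $s_0$ contributes regret $O(\delta)$. At $s_\pm$ we have $\mathcal I_1=0$, and the minimizer satisfies $r\le2q_2\Delta_2$, so the contribution is at most $6\delta$. At $s_*$, IDS pulls arm 1 and incurs regret $1/(2\delta)$. The total is $1/2+O(\delta)$.

*Improvement.* An improvement step never increases the value function (QNZ, Section 6). Let $f$ be $V^{\rm TS}$, the value function of a later iterate, or $V$. At $s_0$,

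$$\mathcal P_1f=(1-\delta^2)f(s_0)+\delta^2\bar f,\qquad \mathcal P_2f=pf(s_*)\ge\delta/4,$$

where $\bar f=(f(s_+)+f(s_-))/2\le36\delta^2$. Since $\Delta_1<\Delta_2$, the minimizer pulls arm 1 with probability one whenever $\mathcal P_1f\le\mathcal P_2f$.

Take $f=V^{\rm TS}$, for which $\mathcal P_2f=\delta/2$. If $\mathcal P_1f>\mathcal P_2f$, policy evaluation gives $f(s_0)\le36\delta^2w^2+\mathcal P_1f$. Then $f(s_0)\le36w^2+36\delta^2$, so $\mathcal P_1f\le36w^2+36\delta^2\le\delta/2$, a contradiction.

The first improved policy therefore pulls only arm 1 at $s_0$. Its value there is at most $\Delta_1^2/\delta^2+36\delta^2\le4w^2+36\delta^2<\delta/4$. This bound also holds for all later iterates and for $V$, so in each case $\mathcal P_1f<\delta/4\le\mathcal P_2f$. All the stated policies thus pull only arm 1 at $s_0$, and their regret is at least

$$2u\delta\sum_{t<T}(1-\delta^2)^t\ge2(1-e^{-1})u/\delta\ge T^{1/4}/16.\qquad\square$$

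### Proof of Theorem 1

**The priors.** For $j\ge j_0$, where $j_0=j_0(\alpha)$ is large, put

$$\ell_j=2^{j^2},\quad \delta_j=e^{-\ell_j},\quad p_j=\delta_j^{1-2\alpha},\quad \eta_j=e^{-\ell_j^{0.9}},\quad d_j=\ell_j^{-2},\quad x_j=\tfrac12-2^{-j}.$$

Call $[x_j-d_j,x_j+d_j]$ *cluster* $j$. It is at distance at least $2^{-j-2}$ from every other cluster. Draw $J$ with $\mathbb P(J=j)=2^{j_0-1-j}$, and an independent uniform sign $\xi$. Set $\theta_1=x_J+\xi\epsilon_J$.

- Under $\pi^{\rm ind}$, let $\epsilon_j=\delta_j$. Independently of $\theta_1$, the mean $\theta_2$ equals $x_j$ with probability $p_j$, equals $x_j+d_j$ with probability $\eta_j\sqrt{p_j}\,\delta_j$, and equals $-1$ otherwise.
- Under $\pi^{\rm cor}$, let $\epsilon_j=\sqrt{p_j}\,\delta_j/\eta_j\le\delta_j/2$. Given $(J,\xi)$, the mean $\theta_2$ equals $x_J+\xi\delta_J$ with probability $p_J$, and equals $-1$ otherwise.

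**Step 1: Thompson Sampling.** An atom with $\theta_2$ in cluster $j$ has mass at most $p_j$ and gap at least $\delta_j/2$. An atom with $\theta_2=-1$ has gap at least 1. Thus every atom has mass at most $(2|\theta_1-\theta_2|)^{1-2\alpha}$.

Consider atoms $\theta,\theta'$ at which arms 1 and 2, respectively, are best. Let $\mu,\mu'$ be their prior masses, and put $\Gamma=(\theta_1-\theta_2)+(\theta_2'-\theta_1')$. The regret of Thompson Sampling is the sum over such pairs of $\Gamma X$, where

$$X=\mathbb E\sum_{t<T}\pi_t(\theta)\pi_t(\theta')\le T\min(\mu,\mu').$$

The atoms differ by at least $\Gamma/2$ in some coordinate. Suppose it is the second; the other case is symmetric. Let $n=\lceil32\Gamma^{-2}\log T\rceil$.

Since $\pi_t(\theta')\le q_{2,t}$, the rounds in which arm 2 has fewer than $n$ previous pulls contribute at most $\mu n$ to $X$. After $n$ pulls, the midpoint test distinguishes the two atoms with error at most $1/T$. Using $\pi_t(\theta)\pi_t(\theta')\le\min(\pi_t(\theta),\pi_t(\theta'))$, each later round contributes at most $(\mu+\mu')/T$. Therefore

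$$\Gamma X\le C\,\Gamma^{1-2\alpha}\min\big(T\Gamma,\ \Gamma^{-1}\log T\big)\le CT^\alpha\log T.$$

All but $O(1/T)$ of the prior mass lies on $O(\log^2T)$ atoms. Pairs involving any other atom contribute $O(1)$ in total. Hence the regret is $O(T^\alpha\log^5T)$.

Applying Theorem 2 with exponents decreasing to $\alpha$ now bounds both upper limits from above. It remains to bound them from below.

**Step 2: Isolating one scale.** Fix a large $j$ and drop its index. Note that $2^j=\ell^{o(1)}$. Write $A\preceq A'$ if $A\le e^{C\ell^{0.8}}A'$ for a constant $C$ independent of $j$. Powers of $\ell$ are $\preceq1$, but $1\preceq\eta$ fails for large $j$.

Divide the atoms into three classes:

- *core*: both coordinates lie in cluster $j$;
- *low*: $\theta_1$ lies in cluster $j$, and $\theta_2$ is $-1$ or lies in an earlier cluster, so $\theta_2\le x-2^{-j-1}$;
- *remote*: all others.

Run $Q^{\rm R2}$ for $n_0=\lceil\ell^{3/2}\rceil$ rounds. We claim that, with probability $\succeq1$, the posterior $\pi=\pi_{n_0}$ satisfies

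$$\pi(\text{remote})\le\delta^{20},\qquad \pi_0(\theta)\preceq\pi(\theta)\preceq\pi_0(\theta)\ \text{ whenever }\theta_1\text{ is in cluster }j.\tag{4}$$

Condition on $G=\{J=j,\ \theta_2=-1\}$, which has probability $\ell^{-o(1)}$. Let $N_i$ be the number of pulls of arm $i$ in these rounds, and $W_i$ the sum of their noise terms. On $G$, each pull of arm 2 costs at least 1. So (1) and (2) give $\mathbb E[N_2\mid G]\le\ell^{3/4+o(1)}$. Also $\mathbb E[W_i^2\mid G]=\mathbb E[N_i\mid G]$. With conditional probability $1-o(1)$, therefore,

$$N_2\le\ell^{0.8},\qquad |W_2|\le\ell^{0.8},\qquad |W_1|\le\ell.$$

An atom at displacement $v$ from the true parameter has log-likelihood ratio $\sum_i(v_iW_i-N_iv_i^2/2)$. The second summand is $O(\ell^{0.8})$. The first is $o(1)$ if the atom's first coordinate lies in cluster $j$, and is at most $-\ell^{3/2-o(1)}$ otherwise. Finally, the prior probability that $\theta_2$ lies in a later cluster is $O(p_{j+1})=o(\delta^{21})$. Bayes' rule gives (4).

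Fix a posterior satisfying (4), and restart the clock.

**Step 3: Waiting is cheap.** We show that

$$V(\pi)\preceq\eta^2p.\tag{5}$$

Put $\omega=\eta\sqrt p\,\epsilon$. For either prior, (4) gives

$$\mathbb E_\pi\big[(\theta_2-\theta_1)_+\mathbf 1_{\rm core}\mid\theta_1\big]\preceq\omega.$$

Low atoms contribute nothing to $\Delta_1$. Use the following three phases.

First, pull arm 1 for $\lceil\ell^2\epsilon^{-2}\rceil$ rounds. This leaves the conditional law of $\theta_2$ given $\theta_1$ unchanged. Hence $\mathbb Er_t^2\preceq\omega^2+\delta^{20}$, and the phase costs $\preceq\eta^2p$.

Second, pull arm 2 with probability $q_{2,t}=\Delta_{1,t}/2$, until it has been pulled $m=\lceil\ell^6\rceil$ times. Here $r_t^2\le4\Delta_{1,t}^2=8q_{2,t}\Delta_{1,t}$. Since $\Delta_{1,t}$ is a martingale, this phase costs at most $8m\Delta_1(\pi)\preceq\omega\le\eta^2p$, whether or not it ends.

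Third, if the second phase ends, switch to Thompson Sampling. Outside the remote class, the samples determine $\xi$, and estimate $\theta_2$ within $d/4$, except with probability $3e^{-\ell^2/32}$. These two facts identify the best arm. The overall error probability is therefore at most $2\delta^{20}$. The binary entropy of $\varepsilon$ is at most $2\sqrt\varepsilon$, so the bound behind (2) and Jensen's inequality show that this phase costs $O(\delta^{10})$. This proves (5).

**Step 4: An optimal policy must wait.** Choose three core atoms as follows.

| | $\theta^+$ | $\theta^-$ | $\theta^\circ$ |
|---|---|---|---|
| $\pi^{\rm ind}$ | $(x-\delta,\,x)$ | $(x+\delta,\,x)$ | $(x+\delta,\,x+d)$ |
| $\pi^{\rm cor}$ | $(x+\epsilon,\,x+\delta)$ | $(x-\epsilon,\,x-\delta)$ | $\theta^+$ |

Arm 2 is best at $\theta^+$ and arm 1 is best at $\theta^-$. Both atoms have mass $\succeq p$ and gap at least $\delta/2$. Also $\pi(\theta^\circ)(\theta_2^\circ-\theta_1^\circ)\succeq\omega$.

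Let $T_0=\lfloor10^{-3}\epsilon^{-2}\rfloor$, $n_1=\lfloor10^{-3}\delta^{-2}\rfloor$, and $m_0=\lceil\ell^2\rceil$. Let $E_0$ be the event that arm 2 is pulled $m_0$ times within $T_0$ rounds. Let $\tau$ be the time at which this is completed, or $T_0$ if it is not.

On $\mathcal F_\tau$, the KL divergence between any two core atoms is at most $2T_0\epsilon^2+m_0d^2/2\le0.002+o(1)$. On $\mathcal F_{\tau+n_1}$, the divergence between $\theta^+$ and $\theta^-$ is at most $0.004+o(1)$. By Pinsker's inequality, all these total variation distances are at most $1/20$.

Suppose that $\mathbb P_{\theta^\circ}(E_0)\ge1/2$. Let $E\in\mathcal F_\tau$ be the event that $E_0$ occurs and those $m_0$ rewards have average at least $x-2^{-j-2}$. Gaussian tails give $\mathbb P_{\theta^\circ}(E)\ge1/2-o(1)$, and so $\mathbb P_{\theta^+}(E)\ge0.4$. They also give

$$\mathbb P_\pi(E)\le\pi(\text{core})+\delta^{20}+e^{-\ell^{2-o(1)}}\preceq p.$$

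For each $0\le s<n_1$,

$$\mathbb P_{\theta^+}(E,\,A_{\tau+s}=1)+\mathbb P_{\theta^-}(E,\,A_{\tau+s}=2)\ge0.4-1/20.$$

Summing over $s$, and applying Cauchy–Schwarz and (5), yields

$$\frac p\delta\preceq\mathbb E_\pi\Big[\mathbf 1_E\sum_{s<n_1}r_{\tau+s}\Big]\le\sqrt{\mathbb P_\pi(E)\,n_1V(\pi)}\preceq\frac{\eta p}{\delta}.$$

This is impossible for large $j$. Hence $\mathbb P_{\theta^\circ}(E_0)<1/2$, and the regret over these $T_0$ rounds is $\succeq\omega(T_0-m_0)\succeq\eta\sqrt p/\epsilon$.

Since (4) has probability $\succeq1$, we conclude that

$$\mathcal R_{n_0+T_0}(Q^{\rm R2};\pi_0)\succeq\eta\sqrt p/\epsilon.$$

Under $\pi^{\rm ind}$, the right side is $\delta^{-1/2-\alpha+o(1)}$ and the horizon is $\delta^{-2+o(1)}$. Under $\pi^{\rm cor}$, they are $\delta^{-1+o(1)}$ and $\delta^{-(3-2\alpha)+o(1)}$. Letting $j\to\infty$ completes the proof. $\square$

### Proof of Lemma 1

For $f\ge0$ satisfying $\mathcal P_if\le f$ for all $i$, define

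$$\partial^H_qf=f/H+\sum_iq_i(f-\mathcal P_if)\ge0.$$

Along any policy started at $\pi$, telescoping gives

$$\mathbb E\sum_{t<H}\partial^H_{q_t}f(\pi_t)\le2f(\pi).\tag{6}$$

Let arm $i$ attain the minimum in (3). Then $\Delta_i\le D_H/H+D_H-\mathcal P_iD_H$. An *$H$-lazy step* pulls arm $i$ with probability $g/\Delta_i$ (taken to be 1 if $\Delta_i=0$), and otherwise pulls an arm attaining $g$. Choosing an action with probability inversely proportional to its cost is a familiar device for memoryless online algorithms (Raghavan and Snir 1994). This step satisfies

$$r\le2g,\qquad g\le\partial^H_qD_H.\tag{7}$$

Put $H_j=4^jH$ and $h_j=H_j^{-1/2}$. In stage $j=0,1,\dots$, take $H_j$ lazy steps with parameter $H_j$. By (6) and (7), the expected sum of $g_t$ over stage $j$ is at most $2D_{H_j}(\pi)$. Since $\mathbb Eg_t$ is nonincreasing, its value at the start of stage $j+1$ is at most $2D_{H_j}(\pi)/H_j$.

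Now modify this policy: switch permanently to Thompson Sampling as soon as $g_t>h_j$ during some stage $j$. By the maximal inequality for nonnegative supermartingales, the probability of switching is at most

$$\frac{g(\pi)}{h_0}+\sum_{j\ge0}\frac{2D_{H_j}(\pi)}{H_jh_{j+1}}=\sqrt H\,g(\pi)+4\Psi_H(\pi).$$

Before the switch, $r_t^2\le4h_jg_t$ in stage $j$, which costs at most $8\Psi_H(\pi)$ in total. After the switch, the conditional cost is at most $\bar V$. $\square$

### Proof of Theorem 2(a)

Under $Q^{\rm R2}$, put $v_n=\mathbb EV(\pi_n)=\mathbb E\sum_{t\ge n}r_t^2$. Since $g_t\le r_t$ and $\mathbb Eg_t$ is nonincreasing, we have $\mathbb Eg_{2n}\le\sqrt{v_n/n}$. Lemma 1 gives

$$v_{2n}\le C\big(H^{\alpha-1/2}+\sqrt{Hv_n/n}\big).$$

Let $\gamma=(1-2\alpha)/(3-2\alpha)$ and $H=\lceil n^{1-\gamma}\rceil$. Then

$$(2n)^\gamma v_{2n}\le C\big(1+\sqrt{n^\gamma v_n}\big).$$

As $v_1\le\bar V$, the sequence $n^\gamma v_n$ is bounded along powers of two. The regret in rounds $[n,2n)$ is therefore at most $\sqrt{nv_n}\le Cn^{1/(3-2\alpha)}$. Sum over these intervals. $\square$

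### Proof of Lemma 2

Throughout, sums run over $i\ne k$. Put $\rho_i=(1-q_i)a_i+q_ib_i$.

**A lower bound on one round.** For every arm $A$,

$$\max_j\theta_j-\theta_A\ge\sum_i\mathbf 1_{Z_i}\big[\mathbf 1_{A\ne i}(\theta_i-x-2h)_++\mathbf 1_{A=i}(x-h-\theta_i)_+\big].$$

To check this, suppose first that $Z_i$ holds and $\theta_i>x+2h$ for some $i$. Then every other $Z_j$ fails, every other mean is at most $x+2h$, and the inequality follows. Otherwise only the term with $i=A$ can be positive, and it is at most $\theta_k-\theta_A$.

Since $Z_i$ is independent of $\theta_i$, taking expectations gives

$$r(q;\pi)\ge\sum_iz_i\rho_i.\tag{8}$$

Direct minimization gives $\beta_i=b_i^2$ if $b_i\le2a_i$, and $\beta_i=4a_i(b_i-a_i)$ otherwise. In either case, $\beta_i\le4b_i\min(a_i,b_i)$. Both $q_ib_i$ and $\min(a_i,b_i)$ are at most $\rho_i$, so

$$q_i\beta_i\le\rho_i^2,\qquad q_i\beta_i\le4\rho_i\min(a_i,q_ib_i).$$

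Together with (8), these give $e_t\ge0$ and $r_t^2\le e_t+4r_ty_t$.

**Every policy pays $U$.** Fix $i$. Let $a^{(m)}$ and $\beta^{(m)}$ be the values of $a_i$ and $\beta_i$ after the first $m$ entries of arm $i$'s table. They are independent of $Z_i$. Let $\sigma_m$ be the round of the $(m+1)$st pull of arm $i$.

Suppose that $Z_i$ holds and arm $i$ is pulled only $m'<\infty$ times. Almost surely on this event:

- $q_{i,t}\to0$, by conditional Borel–Cantelli;
- $z_{i,t}$ has a positive limit, by martingale convergence;
- $r_t\to0$, because the squared regret is finite.

Then (8) forces $a^{(m')}=0$. Since $a^{(m)}$ is a nonnegative martingale, $a^{(m)}=\beta^{(m)}=0$ for all $m\ge m'$. Consequently,

$$\mathbb E[z_{i,\sigma_m}\beta^{(m)};\sigma_m<\infty]=\mathbb E[\mathbf 1_{Z_i}\beta^{(m)};\sigma_m<\infty]=z_i\,\mathbb E\beta^{(m)}.$$

By Cauchy–Schwarz, $\mathbb E[z_{i,\sigma_m}^2\beta^{(m)};\sigma_m<\infty]\ge z_i^2\,\mathbb E\beta^{(m)}$. Summing over $m$ and $i$ gives

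$$\mathbb E\sum_t\sum_iq_{i,t}z_{i,t}^2\beta_{i,t}\ge U(\pi),$$

which is the stated bound on the slack.

**The one-armed costs.** Let $F_{i,n}$ be the optimal discounted cost of the one-armed problem, so that

$$F_{i,n}=\min\big\{a_i+(1-1/n)F_{i,n},\ \ b_i+(1-1/n)\mathcal P_iF_{i,n}\big\}.$$

It depends only on the belief about arm $i$. Its costs are linear in that belief, so $\mathcal P_iF_{i,n}\le F_{i,n}$.

By (8), $\Delta_i\ge z_ib_i$ and $\Delta_j\ge z_ia_i$ for $j\ne i$. Thus $z_iF_{i,n}$ is a bounded subsolution of the Bellman equation in (3) with $H=n$. This gives the first inequality below. The second follows by considering which branch attains the minimum:

$$z_iF_{i,n}\le D_n,\qquad \min(a_i,q_ib_i)\le\partial^n_qF_{i,n}.\tag{9}$$

Independence gives $\partial^n_q(z_iF_{i,n})=z_i\,\partial^n_qF_{i,n}$. Applying (6) to each $z_iF_{i,n}$ yields $\mathbb E\sum_{t<n}y_t\le2KD_n(\pi)$. $\square$

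### Proof of Lemma 3

Put $s=\Delta_k/h$. If $\kappa>1/4$ or $s>1/(8K)$, the claim follows from (2). Assume otherwise.

For $j\ne k$, independence gives $\Delta_k\ge(1-\kappa)\,\mathbb E_\pi(\theta_j-x-h)_+$. Therefore

$$a_j\le2hs,\qquad \pi(\theta_j>x+2h)\le2s,\qquad 1-z_i\le\kappa+2Ks\le\tfrac12.\tag{10}$$

Let $\Phi=D_H+\sum_{i\ne k}F_{i,H}$. By (9) and (10), $\Phi(\pi)\le2KD_H(\pi)$, and hence $h\Phi(\pi)\le2K\Psi_H(\pi)$.

We construct a policy that costs little more than $\sum_iU_i$. Let $\sigma$ be the first time at which either $\kappa_t>h$, or $a_{i,t}>h$ for two different arms. The processes $\kappa_t$ and $a_{i,t}a_{j,t}$, for $i\ne j$, are martingales. So under any policy,

$$\mathbb P(\sigma<H)\le\kappa/h+2K^2s^2.\tag{11}$$

Consider a round before $\min(\sigma,H)$, and suppress its time index. Let $i$ maximize $a_i$, so that every other $a_j$ is at most $h$. On $\{|\theta_k-x|\le h\}$,

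$$\max_j\theta_j\le x+2h+\sum_{j\ne k}(\theta_j-x-2h)_+.$$

The complementary event contributes at most $2h$ to the regret of any arm. With $M=K+3$, it follows that

$$\Delta_k\le a_i+Mh,\qquad \Delta_i\le b_i+Mh.$$

The policy has two cases.

- If $g\le2Mh$, take an $H$-lazy step. By (7), $g\le\partial_q^H\Phi$ and $r^2\le8Mh\,\partial_q^H\Phi$.
- If $g>2Mh$, then $a_i,b_i>Mh$. Pull arm $i$ with the probability that attains $\beta_i$, and otherwise pull arm $k$. This probability is $q_i=1$ if $b_i\le2a_i$, and $q_i=a_i/(b_i-a_i)$ otherwise.

In the second case, $\rho_i^2=q_i\beta_i$ and $r\le\rho_i+Mh$. Also, by (9),

$$Mh<\rho_i=\min(2a_i,b_i)\le2\min(a_i,q_ib_i)\le2\,\partial_q^H\Phi.$$

Thus both cases satisfy

$$g\le4\,\partial_q^H\Phi,\qquad r^2\le\sum_{i\ne k}q_i\beta_i+8Mh\,\partial_q^H\Phi.\tag{12}$$

By (6) and the definition of $U_i$, the squared regret before $\min(\sigma,H)$ is at most $\sum_iU_i(\pi)+16Mh\Phi(\pi)$. Since $g_t$ is a supermartingale, (12) also gives

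$$H\,\mathbb E[g_H;\sigma\ge H]\le\sum_{t<H}\mathbb E[g_t;\sigma>t]\le8\Phi(\pi).$$

From time $\min(\sigma,H)$, continue optimally. On $\{\sigma<H\}$, bound the remaining cost by (2) and (11). On $\{\sigma\ge H\}$, use Lemma 1 and the last display. Altogether,

$$V\le\sum_{i\ne k}U_i+C_K\big(\Psi_H+\kappa/h+s^2\big).$$

It remains to replace $\sum_iU_i$ by $U$. By (10) and Lemma 2, $\sum_iU_i\le4U\le4V$. Hence

$$\sum_iU_i-U\le8(\kappa+2Ks)V.$$

Now $\kappa V\le\kappa\bar V$. Also $g\le\Delta_k=hs$, so Lemma 1 gives $sV\le C_K(\Psi_H+s^2)$. $\square$

### Proof of Theorem 2(b)

Run $Q^{\rm R2}$. For a large power of two $n$, put

$$H=\lfloor n/\log^2n\rfloor,\qquad h=h_n=H^{-1/2},\qquad S_n=\mathbb E\sum_{t=n}^{2n-1}\min(r_t^2,h_n^2).$$

**Finding a reference arm.** Call an arm *familiar* once it has been pulled $m=\lceil n/(8K)\rceil$ times. Call a round $t\in[n,2n)$ *good* if $q_t$ gives the familiar arms total probability at least $1/2$.

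There are at most $Km\le n/8+K$ pulls of unfamiliar arms. By Azuma's inequality, at least $n/2$ rounds are good, except with probability $e^{-cn}$.

For $\nu\le n/2$, let $\tau_\nu$ be the $\nu$th good round, or $\infty$ if there is none. Averaging over $\nu$ gives a deterministic choice for which the stopping time $\tau=\tau_\nu$ satisfies

$$\mathbb P(\tau=\infty)\le e^{-cn},\qquad \mathbb E[\min(r_\tau^2,h^2);\tau<\infty]\le2S_n/n.$$

On $\{\tau<\infty\}$, choose a familiar arm $k$ with $\Delta_k(\pi_\tau)\le2r_\tau$. Let $x$ be the average of its first $m$ rewards. The sub-Gaussian tail bound and a union bound over arms give

$$\mathbb E[\kappa(\pi_\tau);\tau<\infty]\le2Ke^{-mh^2/2}\le2Ke^{-c\log^2n}.$$

**A contraction.** Apply Lemmas 2 and 3 at $\pi_\tau$, and set $e_t=y_t=0$ on $\{\tau=\infty\}$. The continuation of $Q^{\rm R2}$ has squared regret exactly $V(\pi_\tau)$. Since $\Psi_H$ and $D_{3n}$ are supermartingales, we obtain

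$$\mathbb E\sum_{t\ge2n}e_t\le C\Big(n^{\alpha-1/2}\log n+\frac{S_n}{\log^2n}\Big),\qquad \mathbb E\sum_{t=2n}^{4n-1}y_t\le Cn^\alpha.\tag{13}$$

The inequality $r_t^2\le e_t+4r_ty_t$ has two consequences:

$$\min(r_t^2,h^2)\le e_t+4hy_t,\qquad r_t\le\sqrt{e_t}+4y_t.$$

For the first, multiply by $h^2/r_t^2$ when $r_t>h$. Since $h_{2n}\le h_n$, the first consequence and (13) give

$$S_{2n}\le Cn^{\alpha-1/2}\log n+\frac{C}{\log^2n}\,S_n.$$

We have $S_n\le\bar V$, and the coefficient of $S_n$ is eventually below $1/4$. Induction therefore gives $S_n\le Cn^{\alpha-1/2}\log n$. Substituting this into (13) and using the second consequence,

$$\mathbb E\sum_{t=2n}^{4n-1}r_t\le C\sqrt{n^{\alpha+1/2}\log n}+Cn^\alpha+4ne^{-cn}\le Cn^{(1+2\alpha)/4}\sqrt{\log n}.$$

Summing over powers of two completes the proof. $\square$
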